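# Learning treatment effects while need keeps changing

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that evaluates a program must withhold it from some people who need it. Wilder and Welle showed how to balance this loss against statistical precision when each person is scored once and drawn from a fixed distribution. Most services are delivered over time, however, and nobody knows at enrollment whose need will grow. We give a design for this setting that meets any list of caps on unmet need, spending and subgroup burden, in every period and with probability one. It yields exactly unbiased estimates and uses no model of how need evolves. Its worst-case variance is at most $2+o(1)$ times the optimum for a designer who knows every need trajectory in advance and must meet the caps only on average. The $o(1)$ term vanishes as the caps grow relative to one person, and otherwise depends only on the logarithm of the number of caps that one person affects. We prove that no online design, with any estimator, improves on the factor of two. By contrast, re-solving the static problem in each of $T$ periods can lose a factor of order $\sqrt T$. The design is an ascending auction in which each participant has a random endowment.

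## 1 Introduction

Agencies that run housing, health and reentry programs want to serve the people in greatest need. They also want to know whether their programs work. Wilder and Welle [2025] made this conflict into an optimization problem: choose assignment probabilities that minimize the variance of the estimated average treatment effect (ATE), subject to constraints on targeting, budget and fairness. Their intended user is a policymaker who requires a given level of targeting at all times, and who will not accept a good long-run average in its place. Their guarantee covers one decision per person, a fixed population distribution, and constraints that hold approximately in expectation.

Few services consist of one decision. A person who is stable when placed in the control group may be in crisis three months later, and a recession can do the same to a whole cohort. If the agency keeps the control group intact, it loses control over how much need goes unmet. If it serves whoever deteriorates, the remaining controls are selected on their prognosis and the experiment is confounded. An ideal design would anticipate who will be costly to keep untreated. That requires forecasting need under conditions the agency may never have observed. How much precision must an agency give up if it cannot foresee need and may never break its commitments?

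We show that the answer is a factor of two. Our design randomizes people at entry and gives each a random endowment. Whenever a cap would be exceeded, a price on that cap rises, and each participant is charged in proportion to their contribution to it. Those who exhaust their endowments are released to ordinary need-based service. Those who remain are weighted by the square root of their accumulated charges. The estimate is exactly unbiased. For large caps, its worst-case variance is essentially at most twice the clairvoyant optimum, on every sequence of needs. The design never has to know what a released person's need would have been. When an evolving risk score is available, the same rule uses it and comes within the same factor of the best semiparametric efficiency bound.

After reviewing related work, we present the design and its finite-sample guarantee (Proposition 2, our main result). We then show that the guarantee is sharp. Our benchmark is the minimax risk of clairvoyant designs in large studies, and no online design can come within a factor smaller than two of it. All proofs are in the appendix.

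## 2 Related work

Experiments that account for participants' welfare include the tie-breaker designs of Owen and Varian [2020], the market design of Narita [2021], and the framework of Wilder and Welle [2025]. Each makes one assignment per person. Lee, Sundberg, Welle and Wilder [2026] extend the last of these to waitlists. They randomize applicants into priority queues using a score observed at arrival, and optimize an asymptotic variance under stationarity conditions. We allow need to change arbitrarily after entry, and we enforce constraints on the realized allocation.

Other work optimizes sequential sampling using a known or estimated model. Examples are randomized truncation in Monte Carlo [Rhee and Glynn 2015], policy evaluation under an expected safety cost [Chen, Liu and Zhang 2025], and adaptive longitudinal trials [Zhang and van der Laan 2026]. Our estimator has the standard augmented inverse-probability form [Robins, Rotnitzky and Zhao 1994]. We know of no earlier design that competes with a clairvoyant one under hard constraints revealed over time.

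Our method draws on sampling theory and online algorithms. Enforcing a hard capacity through one random number per item, with unbiased and uncorrelated weights, is the idea of priority sampling [Duffield, Lund and Thorup 2007]. Szegedy [2006] proved it nearly optimal for a single cardinality constraint. Duffield et al. [2017] and Ting [2022] established unbiasedness for much more general thresholds, and our Proposition 1 is a result of that kind. Constraints that arrive online and force items to be dropped appear in online set packing [Emek et al. 2012], where the objective is linear and the best ratio grows with the instance. Accumulating prices is the standard primal–dual approach to online convex covering [Buchbinder et al. 2014], whose general guarantees are logarithmic. Dividing charges by a supermartingale is an idea from Ma and Tzamos [2023]. Our contributions are the sharp constant for the variance objective and an analysis that attains it when the needs of released individuals cannot be observed.

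## 3 Methods

There are $n$ individuals and periods $t=1,\dots,T$. We compare two *protocols* $a\in\{0,1\}$. A protocol prescribes a service in each period, such as "never serve", "always serve" or "serve whenever need exceeds the cutoff". We call $j=(i,a)$ a *pair*. Individual $i$ enters in a fixed period, in which the two protocols prescribe different services. We denote this period by $t_j$ for both of that individual's pairs.

For $t\ge t_j$, let $X_{jt}$ be the cumulative record that $i$ would have at the start of period $t$ after following protocol $a$. The two records coincide at entry. Let $Y_j\in[-1,1]$ be the outcome after following $a$ to the end. Write $\mathcal F_t$ for the σ-field generated by all potential records through period $t$, and $\mathcal F$ for the one that also contains all outcomes. These potential quantities do not depend on the design's choices or random numbers. Their joint distribution is otherwise arbitrary, and may be a point mass chosen by an adversary. The estimands are
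$$\bar\tau=\frac1n\sum_i\big(Y_{(i,1)}-Y_{(i,0)}\big)\qquad\text{and}\qquad \tau=\mathbb E\bar\tau .$$

A design chooses indicators $H_{jt}$ that pair $j$ is *held* on its protocol through period $t$. An individual is held on at most one protocol, and $H_{jt}$ is nonincreasing from entry onward. Anyone who is not held receives ordinary need-based service. After entry, the design sees $X_{jt}$ only if $H_{j,t-1}=1$, and it sees $Y_j$ only if $H_{jT}=1$.

### 3.1 Objectives for longitudinal estimation

The analyst supplies bounded *forecasts* $m_{jt}$ and *variance proxies* $V_{jt}$, both functions of $X_{jt}$. Set $m_{j,T+1}=Y_j$ and $V_{j,T+1}=0$. We require
$$\mathbb E[(Y_j-m_{jt})^2\mid\mathcal F_t]\le V_{jt},\qquad d_{jt}:=V_{jt}-\mathbb E[V_{j,t+1}\mid\mathcal F_t]\ge0. \tag{1}$$
Thus $d_{jt}$ is the amount of uncertainty resolved in period $t$. If $s_{jt}$ is the probability of holding $j$ through period $t$, given $\mathcal F_t$, our objective is
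$$\mathbb V(s)=\mathbb E\sum_j\sum_{t=t_j}^{T}\frac{d_{jt}}{s_{jt}} .$$
A superscript $0$ will denote a value at entry, as in $V_j^0=V_{j,t_j}$.

**Example 1.** An analyst with no prior knowledge takes $m_{jt}=0$ and $V_{jt}=1$ for $t\le T$. Then (1) always holds and $\mathbb V(s)=\mathbb E\sum_j1/s_{jT}$. This is the longitudinal form of the agnostic objective of Wilder and Welle. In this example we may condition on all records and treat them as constants, so that the best $s$ is chosen with full knowledge of the future.

**Example 2.** Suppose individuals are i.i.d. Take the two potential trajectories of an individual to be independent given the entry record, which does not restrict the observable data. Let $m_{jt}=\mathbb E[Y_j\mid X_{jt}]$ and $V_{jt}=\operatorname{Var}(Y_j\mid X_{jt})$. For a binary outcome, $m_{jt}$ is the current risk score and $V_{jt}=m_{jt}(1-m_{jt})$. Then $\mathbb V(s)/n$ is the design-dependent part of the efficiency bound for a sequentially randomized experiment [Robins, Rotnitzky and Zhao 1994; Kallus and Uehara 2020]. When $T=1$ it reduces to the corresponding part of the bound of Hahn [1998]. An analyst who has a risk score only for the untreated can use Example 1 for the other protocol.

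### 3.2 Constraints and the benchmark problem

The agency has finitely many constraints. Constraint $\ell$ applies in period $t(\ell)$ and reads
$$\sum_j c_{j\ell}\,H_{j,t(\ell)}\le1. \tag{2}$$
The coefficient $c_{j\ell}\ge0$ is the harm from holding $j$ in that period, as a fraction of the cap. It is a function of $X_{j,t(\ell)}$ and is zero before entry. We assume that $V_{jt}>0$ at entry and in every period in which $j$ has a positive coefficient. Two parameters describe the constraints:

- Every coefficient is at most $1/k$, so each cap has room for $k$ people. We assume $k\ge8$ throughout.
- Each pair has a positive coefficient in at most $D$ constraints, where $D\ge1$.

For instance, (2) can cap the total need of eligible people who go unserved in a month. It can cap the number of slots given to ineligible people, or either quantity within each of several overlapping subgroups. In these cases $D$ is at most the length of one person's follow-up times the number of caps that apply to that person in a period.

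The utility and budget constraints of Wilder and Welle also take this form when needs $u_i\in[0,1]$ are observed for everyone and unaffected by past service. Compare "never serve" with "always serve". In a given period, let there be $B$ slots, let $U^*$ be the largest total need they can cover, and give leftover slots to released individuals in order of need. If $\sum_iH_{(i,1)}\le B$, linear programming duality shows that the need covered is the minimum over $\theta\in\{0,1,u_1,\dots,u_n\}$ of
$$\theta B+\sum_i(u_i-\theta)_+-\sum_i\big[H_{(i,0)}(u_i-\theta)_++H_{(i,1)}(\theta-u_i)_+\big].$$
The first two terms sum to at least $U^*$. So covering need at least $U^*-K$ within budget amounts to $n+3$ constraints of the form (2), with $k=\min(K,B)$.

Our benchmark relaxes (2) to hold on average over the design's randomization. A *plan* is a family of $\mathcal F_t$-measurable probabilities $s_{jt}\in(0,1]$ that is nonincreasing in $t$ and satisfies
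$$s^0_{(i,0)}+s^0_{(i,1)}\le1\quad\text{for all } i,\qquad \sum_jc_{j\ell}\,s_{j,t(\ell)}\le1\quad\text{for all }\ell. \tag{3}$$
Let $\mathrm{OPT}$ be the infimum of $\mathbb V(s)$ over plans. A plan may use the true distribution, as well as the counterfactual records of people it has released. In Example 1 with fixed coefficients, the benchmark is the clairvoyant program
$$\mathrm{OPT}=\min\Big\{\sum_j\frac1{s_j}\ :\ s>0,\ \ s_{(i,0)}+s_{(i,1)}\le1\ \ \forall i,\ \ \sum_jc_{j\ell}s_j\le1\ \ \forall\ell\Big\}. \tag{4}$$

### 3.3 Computing the design

Fix a margin $\eta\in[0,1/2]$. The main guarantee holds with $\eta=0$. In each period $t$, the *release auction* takes two steps.

**Step 1: entry.** Let $J_t$ be the set of entering pairs. Choose $p>0$ to minimize $\sum_{j\in J_t}V_j^0/p_j$, subject to $p_{(i,0)}+p_{(i,1)}\le1$ and to $\sum_{j\in J_t}c_{j\ell}p_j\le1-\eta$ for every constraint of period $t$. Independently assign each entering individual $i$ to protocol $a$ with probability $p_{(i,a)}$, and to ordinary service with any remaining probability. Draw $\xi_i$ uniformly from $(0,1)$. Give the assigned pair the weight $w_j=1/p_j$ and the limit $R_j=1/(p_j\xi_i)$.

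**Step 2: release.** Take the constraints of period $t$ in a fixed order. While constraint $\ell$ is violated, raise its price $\lambda$ continuously from zero. Each held pair updates its weight according to
$$\frac{d(w_j^2)}{d\lambda}=\frac{c_{j\ell}}{V_{jt}}, \tag{5}$$
and is released when $w_j$ reaches $R_j$. The rate is zero if $c_{j\ell}=0$. Let $\lambda_\ell$ be the price at which the constraint is first satisfied. Weights carry over to later constraints and later periods.

Step 2 takes one sort per constraint: release pairs in increasing order of $(R_j^2-w_j^2)V_{jt}/c_{j\ell}$ until the constraint holds. Later releases cannot break it again. **Every constraint therefore holds with probability one.** The design needs no advance knowledge of the horizon, the arrivals or the future caps.

Let $N_{jt}=H_{jt}w_j$ at the end of period $t$, and define
$$\widehat Y_j=m_j^0+\sum_{t=t_j}^TN_{jt}\,(m_{j,t+1}-m_{jt}),\qquad \widehat\tau=\frac1n\sum_i\big(\widehat Y_{(i,1)}-\widehat Y_{(i,0)}\big).$$
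In Example 1 this is simply $\widehat Y_j=N_{jT}Y_j$. The weights are random and depend on everyone's lottery numbers. They nevertheless behave like exact inverse probabilities, and the counterpart of $\mathbb V(s)$ is
$$\mathrm{ALG}=\mathbb E\sum_j\sum_{t=t_j}^Td_{jt}N_{jt}^2 .$$

**Proposition 1.** *The estimate is unbiased: $\mathbb E[\widehat\tau\mid\mathcal F]=\bar\tau$. With $\Delta_{jt}=Y_j-m_{jt}$,*
$$n^2\,\mathbb E(\widehat\tau-\bar\tau)^2\le\mathrm{ALG}-\sum_i\mathbb E\big(\Delta^0_{(i,1)}-\Delta^0_{(i,0)}\big)^2 .$$

Unbiasedness does not use (1), so a wrong risk model costs only precision. For independent individuals, adding the variance of $\bar\tau$ gives a bound for $\tau$. In Example 1 the bound is $n^2\mathbb E(\widehat\tau-\tau)^2\le\mathrm{ALG}$. In Example 2 it is $\mathrm{ALG}$ plus the usual heterogeneity term $\sum_i\operatorname{Var}(m^0_{(i,1)}-m^0_{(i,0)})$, which does not depend on the design.

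### 3.4 Finite-sample guarantees

Let
$$\delta=\sqrt{\frac{8\log(kD)}{k}} .$$

**Proposition 2 (main result).** *For every distribution of records and outcomes, and every choice of forecasts and proxies satisfying (1), the release auction has the following guarantees.*

*(a) If $\delta\le1/2$, then $\mathrm{ALG}\le(2+5\delta)\,\mathrm{OPT}$.*

*(b) Suppose that $\eta=\delta\le1/2$ and that each pair has positive coefficients only in its entry period. Then $\mathrm{ALG}\le(1+3\delta)\,\mathrm{OPT}$.*

*(c) For all $k\ge8$ and all $D$, $\mathrm{ALG}\le8D^{4/k}\,\mathrm{OPT}$.*

The ratios involve $n$ and $T$ only through $D$. They require no lower bound on assignment probabilities or on the proxies. Part (b) shows that when each person faces a single decision and each cohort is assigned together, the same design is asymptotically optimal while meeting its constraints surely.

To see where the constant comes from, consider an idealization of Example 1. Suppose that exactly a fraction $1/w_j$ of pair $j$ is held, and ignore the initial weights. Then $w_j^2=\sum_\ell c_{j\ell}\lambda_\ell$, and the objective is $\sum_jw_j$. A price rises only while $\sum_jc_{j\ell}/w_j>1$, so (5) gives $\sum_\ell\lambda_\ell\le2\sum_jw_j$. Any feasible $s$ satisfies $\sum_js_jw_j^2\le\sum_\ell\lambda_\ell$. By Cauchy–Schwarz,
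$$\Big(\sum_jw_j\Big)^2\le\sum_j\frac1{s_j}\cdot\sum_js_jw_j^2\le2\sum_j\frac1{s_j}\cdot\sum_jw_j .$$

This idealization cannot be run and then rounded, because it needs the coefficients of people who have already been released. The proof must instead control the actual process, whose weights are dependent and heavy-tailed. We compare that process with $s_{jt}N_j$, a reweighted copy of the competing plan that is supported on the pairs still held. The key step is that this copy can be truncated at about 2 without any loss in the constant. The truncated copy is nearly feasible with high probability. We charge its rare failures on each constraint to the pairs appearing in that constraint, which avoids a union bound over the whole study.

The program of Wilder and Welle averages its constraints over the population distribution as well. This further relaxation gains almost nothing.

**Proposition 3.** *Suppose that individuals are independent and $\delta\le1/2$. Let each $s_{jt}$ be a function of $X_{jt}$, and let $s$ satisfy the definition of a plan with the second condition in (3) weakened to $\mathbb E\sum_jc_{j\ell}s_{j,t(\ell)}\le1$. Then $\mathrm{OPT}\le(1+\delta)\mathbb V(s)$.*

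Varying the caps traces out a Pareto frontier between targeting and learning. The auction is within a factor $2+o(1)$ of that frontier wherever the caps are large.

### 3.5 Other estimands

To estimate an average with bounded weights $\omega_i$ known at entry, multiply outcomes and forecasts by $\omega_i$ and proxies by $\omega_i^2$. Individuals with $\omega_i=0$ are not enrolled. This covers effects on subgroups, such as the people who would be served under need-based targeting. The proof of Proposition 2 also applies unchanged to any finite number of protocols that differ at entry.

## 4 Optimality results

### 4.1 Setup

We work in Example 1 with fixed coefficients. The outcomes $Y_j\in[-1,1]$ are independent with unknown distributions, and no other observation is informative about them. A *procedure* is a design together with any estimator $\tilde\tau$, biased or not. Its *risk* is $n^2\sup\mathbb E(\tilde\tau-\tau)^2$, with the supremum taken over outcome distributions. By Propositions 1 and 2, the release auction has risk at most $(2+5\delta)\mathrm{OPT}$ when $\delta\le 1/2$.

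Competing procedures get more freedom than the auction. Unless we say otherwise, they need only satisfy (2) in expectation, under each outcome distribution. A *clairvoyant* procedure knows all coefficients in advance, and sees $Y_j$ as soon as it commits to holding $j$ to the end. An *online* procedure sees all coefficients of period $t$, including those of released pairs, at the start of that period. It sees a held individual's outcome after the last period in which that individual has a positive coefficient. Both kinds may adapt to the outcomes they see.

### 4.2 Lower bounds

**The benchmark is the statistical limit.** Neither adaptivity nor a different estimator can substantially improve on program (4).

**Proposition 4.** *Let $s^*$ solve (4), and let $s_{\min}$ be its smallest entry. Every clairvoyant procedure has risk at least*
$$\mathrm{OPT}\cdot\Big(1+\frac{\pi}{s_{\min}\sqrt{\mathrm{OPT}}}\Big)^{-2}.$$

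The correction tends to one when the population and the caps are scaled up together. Independent assignment with probabilities $s^*$, followed by inverse-probability weighting, has risk at most $\mathrm{OPT}$. Hence $\mathrm{OPT}$ is asymptotically the clairvoyant minimax risk.

**The factor of two is necessary.** One cap per period is enough to force it, even if the only unknown is how long each person will remain in need.

**Proposition 5.** *For every $\epsilon>0$ there is a horizon $T$ with the following property. For arbitrarily large $k$ there is a family of instances with $D=T$ such that every online procedure, even one that knows the family, has risk at least $(2-\epsilon)\mathrm{OPT}$ on some member.*

Since $D$ stays fixed while $k$ grows, $\delta\to0$ on these instances. Propositions 2 and 5 therefore determine the optimal constant exactly.

**Small caps.** A constant ratio requires $k=\Omega(\log D)$, and Proposition 2(c) has the right form. The example is a standard integrality gap for packing [Bansal et al. 2012].

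**Proposition 6.** *For every integer $k\ge8$ there are instances with arbitrarily large $D$ on which every clairvoyant procedure that satisfies (2) surely has risk at least $D^{1/k}\,\mathrm{OPT}/50$.*

**Comparison to static optimization.** The most direct extension of a static design re-solves it every period. The *myopic plan* chooses $s_{\cdot t}$ to minimize $\sum_j1/s_{jt}$ over the pairs that have entered. It is subject to the entry condition in (3), the constraints of period $t$, and $s_{jt}\le s_{j,t-1}$.

**Proposition 7.** *For every perfect square $T\ge4$ and every integer $k\ge8$, there is an instance with $D=T$ on which the myopic plan has $\mathbb V(s)\ge\sqrt T\cdot\mathrm{OPT}/7$.*

The myopic plan lets people with chronic need occupy the cap indefinitely, because releasing them is never worthwhile in any single period. Accumulating charges corrects this.

## 5 Discussion

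An agency can commit to limits on the harm an evaluation will cause in every month and for every group, with no knowledge of how needs will develop. When those limits are large, it can keep the commitment surely and pay essentially at most a factor of two in variance relative to perfect foresight. No method has a better guarantee. The proofs use only the form of (2), so they apply equally to rescue therapy in clinical trials and to long-running holdout groups.

The model has limits. It excludes interference between individuals and assumes that release is always possible. Its caps apply period by period, rather than to a total that the design may move across time. The competitive guarantee concerns protocols that differ at entry. Finally, we have not optimized the constants in $\delta$: part (a) of Proposition 2 applies only once $k$ is in the hundreds, and we have not tested the design on administrative data. Feasibility and unbiasedness hold for every $k\ge8$.

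## A Proofs

Write $\mathbb E_{\mathcal F}$ and $\Pr_{\mathcal F}$ for expectation and probability given $\mathcal F$. Given $\mathcal F$, the coefficients, proxies, entry probabilities and any plan are constants. We read $c_{j\ell}/V_{jt}$ as zero when $c_{j\ell}=0$.

Let $h(z)=z\log z-z+1$. We use the Chernoff bound in the following form. If $L$ is a sum of independent variables in $[0,1/k]$ and $\mathbb EL\le\mu$, then
$$\Pr(L\ge z)\le\exp\big(-k\mu\,h(z/\mu)\big)\qquad\text{for } z\ge\mu. \tag{6}$$

Telescoping (1) gives $V_{jt}=\mathbb E[\sum_{r\ge t}d_{jr}\mid\mathcal F_t]$. So for any nonnegative $\mathcal F_t$-measurable variables $y_t$,
$$\mathbb E\sum_{r=t_j}^Td_{jr}\sum_{t=t_j}^r y_t=\mathbb E\sum_{t=t_j}^TV_{jt}\,y_t. \tag{7}$$
The run of the auction through period $t$ depends only on $\mathcal F_t$-measurable quantities and independent random numbers. The $\mathbb E_{\mathcal F}$-expectation of a function of this run and of $\mathcal F_t$-measurable quantities is therefore $\mathcal F_t$-measurable, and can be used in (7).

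We first bound the prices. Define
$$Q_\ell=\Big(\sum_{j:\,c_{j\ell}>0}\sqrt{c_{j\ell}V_{j,t(\ell)}}\Big)^2 .$$

**Lemma 1.** *For every $\ell$, $\mathbb E_{\mathcal F}\lambda_\ell^2\le2e^4Q_\ell^2$. For every plan $s$, $\mathbb E\sum_\ell Q_\ell\le D\,\mathbb V(s)$.*

*Proof.* Let $t=t(\ell)$ and $x>0$. For $c_{j\ell}>0$, let $B_j$ be the event that $j=(i,a)$ is assigned at entry and
$$\xi_i\le p_j^{-1}\sqrt{V_{jt}/(c_{j\ell}x)} .$$
Its probability given $\mathcal F$ is at most $\sqrt{V_{jt}/(c_{j\ell}x)}$. A pair that is still held when the price of $\ell$ equals $x$ satisfies $c_{j\ell}x/V_{jt}\le w_j^2<R_j^2$, so $B_j$ occurs. Hence $\lambda_\ell>x$ implies $\sum_jc_{j\ell}1_{B_j}>1$.

Grouped by individual, this is a sum of independent variables in $[0,1/k]$ with mean at most $\mu=\sqrt{Q_\ell/x}$. By (6), for $x\ge e^2Q_\ell$,
$$\Pr\nolimits_{\mathcal F}(\lambda_\ell>x)\le(e\mu)^k=(e^2Q_\ell/x)^{k/2}.$$
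Integrating against $2x\,dx$ gives $\mathbb E_{\mathcal F}\lambda_\ell^2\le e^4Q_\ell^2\,k/(k-4)\le2e^4Q_\ell^2$.

Cauchy–Schwarz and (3) give $Q_\ell\le\sum_{j:\,c_{j\ell}>0}V_{jt}/s_{jt}$. By (7) and the monotonicity of $s$,
$$\mathbb E\sum_\ell Q_\ell\le\mathbb E\sum_j\sum_rd_{jr}\sum_{\ell:\ t(\ell)\le r,\ c_{j\ell}>0}\frac1{s_{j,t(\ell)}}\le D\,\mathbb V(s).\qquad\square$$

Next we describe the auction as one process, given $\mathcal F$. The entry probabilities do not depend on earlier draws, and coefficients vanish before entry. We may therefore make all entry assignments at the outset. Let the *clock* $x$ be the total price raised so far, summed over constraints. Let $H_j(x)$ and $w_j(x)$ be the current indicator and weight, and put $N_j=H_jw_j$. Weights start at $1/p_j$ and stay constant while a pair is not held. The process is frozen after the last constraint.

We use the filtration generated by the assignments and the releases up to clock time $x$. It does not reveal the limits of the pairs still held. Period $t$ ends at a stopping time $x_t$, with $x_0=0$, and $N_j(x_t)=N_{jt}$. An integral $\int_0^{\lambda_\ell}\cdot\ d\lambda$ runs over the auction for constraint $\ell$.

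**Lemma 2.** *Given $\mathcal F$, the following hold.*

*(i) Every product of processes $N_j$ belonging to distinct individuals is a local martingale.*

*(ii) Each $N_j$ is an $L^2$-bounded martingale with mean one. For $j\ne j'$, $N_jN_{j'}$ is a uniformly integrable martingale.*

*(iii) For every Lipschitz, continuously differentiable $\phi$ and every $r\ge t_j$,*
$$\mathbb E_{\mathcal F}\big[N_{jr}\,\phi(w_j(x_r))\big]=\phi(1/p_j)+\sum_{\ell:\,t(\ell)\le r}\frac{c_{j\ell}}{2V_{j,t(\ell)}}\,\mathbb E_{\mathcal F}\int_0^{\lambda_\ell}H_j\,\phi'(w_j)\,d\lambda. \tag{8}$$

*Proof.* A pair is released when $\log(p_jw_j)$ reaches $-\log\xi_i$, a standard exponential variable. Between releases, the weights evolve deterministically. By memorylessness and induction over the at most $n$ releases, the quantities $\log(R_j/w_j)$ of the held pairs are independent standard exponentials given the history. So a held pair is released with hazard $dw_j/w_j$, and almost surely no two releases coincide.

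It follows that $dN_j=w_j\,(dH_j+H_j\,dw_j/w_j)$ defines a local martingale of finite variation. Such processes have zero covariation when they have no common jumps, which proves (i). For the two pairs of one individual, $N_jN_{j'}$ is identically zero. Since $w_j$ is continuous, the product rule shows that
$$N_j\phi(w_j)-\int N_j\phi'(w_j)\,dw_j$$
is also a local martingale.

By (5), $\sup_xw_j^2\le p_j^{-2}+\sum_\ell c_{j\ell}\lambda_\ell/V_{j,t(\ell)}$, which is integrable by Lemma 1. The processes $N_j^2$, $N_jN_{j'}$ and the last display are all dominated by a constant multiple of $\max_j\sup_xw_j^2$. Together with $\mathbb E_{\mathcal F}N_j(0)=1$, this gives (ii). For (iii), stop at $x_r$ and use $N_j\,dw_j=H_jc_{j\ell}\,d\lambda/(2V_{j,t(\ell)})$, which follows from (5). $\square$

Let $L_\ell=\sum_jc_{j\ell}H_j$ be the current load on constraint $\ell$, and define
$$A_0=\mathbb E\sum_j\frac{V_j^0}{p_j},\qquad y_{jt}=\sum_{\ell:\,t(\ell)=t}\frac{c_{j\ell}}{2V_{jt}}\,\mathbb E_{\mathcal F}\int_0^{\lambda_\ell}H_j\,d\lambda .$$
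Since $N_j^2=N_jw_j$, equation (8) with $\phi(w)=w$ gives $\mathbb E_{\mathcal F}N_{jr}^2=1/p_j+\sum_{t\le r}y_{jt}$. By (7),
$$\mathrm{ALG}=A_0+\mathbb E\sum_{j,t}V_{jt}\,y_{jt}=A_0+\frac12\sum_\ell\mathbb E\int_0^{\lambda_\ell}L_\ell\,d\lambda. \tag{9}$$

*Proof of Proposition 1.* We have $N_j(x_{t_j-1})=N_j(0)$, so summation by parts gives
$$\widehat Y_j-Y_j=(N_j(0)-1)\Delta_j^0+\sum_{t=t_j}^T\Delta_{jt}\big(N_j(x_t)-N_j(x_{t-1})\big).$$
Given $\mathcal F$, every term has mean zero by Lemma 2. This proves unbiasedness.

By Lemma 2(ii), the increments are orthogonal across periods and across pairs, and they are orthogonal to the initial assignments. The increment of $N_j$ in period $t$ has variance $y_{jt}$. The initial assignments are independent across individuals, and the two assignments of one individual are mutually exclusive. Therefore
$$n^2\,\mathbb E_{\mathcal F}(\widehat\tau-\bar\tau)^2=\sum_j\Big[\frac{(\Delta_j^0)^2}{p_j}+\sum_t\Delta_{jt}^2\,y_{jt}\Big]-\sum_i\big(\Delta^0_{(i,1)}-\Delta^0_{(i,0)}\big)^2 .$$
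Here $p_j$ is $\mathcal F_{t_j}$-measurable and $y_{jt}$ is $\mathcal F_t$-measurable. Take expectations and apply (1) and (9). $\square$

We turn to the main result. Fix a plan $s$ with $\mathbb V(s)<\infty$ and a number $\beta>1$. Put $M=2\beta$. The load of the truncated, reweighted plan on constraint $\ell$ is
$$Z_\ell(x)=\sum_jc_{j\ell}\min\{s_{j,t(\ell)}N_j(x),\,M\},\qquad Z_\ell^*=\sup_xZ_\ell(x).$$

**Lemma 3.** *For every $\ell$,*
$$\mathbb E_{\mathcal F}(Z_\ell^*-\beta)_+^2\le2\Big(\frac{M}{k\log\beta}\Big)^2e^{-kh(\beta)/M}.$$

*Proof.* Let $t=t(\ell)$ and $z>1$, and consider
$$F=\prod_i\Big(1+(z-1)\frac kM\sum_{a}c_{(i,a)\ell}\,s_{(i,a)t}\,N_{(i,a)}\Big).$$
Expanding the product and applying Lemma 2(i) shows that $F$ is a nonnegative local martingale, and hence a supermartingale. By independence of the initial assignments and (3), $\mathbb E_{\mathcal F}F(0)\le e^{(z-1)k/M}$.

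Let $v_i$ be $k/M$ times the contribution of individual $i$ to $Z_\ell$. At most one of the individual's pairs is held, so $v_i\in[0,1]$. The $i$th factor of $F$ is at least $1+(z-1)v_i\ge z^{v_i}$. Thus $F\ge z^{kZ_\ell/M}$, and the maximal inequality for nonnegative supermartingales gives
$$\Pr\nolimits_{\mathcal F}(Z_\ell^*>z)\le e^{(z-1)k/M}z^{-kz/M}=e^{-kh(z)/M}.$$
By convexity, $h(\beta+y)\ge h(\beta)+y\log\beta$. Integrating the tail bound at $z=\beta+y$ against $2y\,dy$ proves the claim. $\square$

*Proof of Proposition 2.* We first compare the entry step with $s$. The vector $(1-\eta)s^0$, restricted to $J_t$, is feasible in Step 1. Optimality of $p$ and its first-order condition give, respectively,
$$\sum_{j\in J_t}\frac{V_j^0}{p_j}\le\frac1{1-\eta}\sum_{j\in J_t}\frac{V_j^0}{s_j^0},\qquad (1-\eta)\sum_{j\in J_t}\frac{V_j^0s_j^0}{p_j^2}\le\sum_{j\in J_t}\frac{V_j^0}{p_j}.$$
By (7), $\mathbb E\sum_jV_j^0/s_j^0\le\mathbb V(s)$. Since $\eta\le1/2$, we obtain
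$$A_0\le\frac{\mathbb V(s)}{1-\eta},\qquad \mathbb E\sum_j\frac{V_j^0s_j^0}{2p_j^2}\le A_0. \tag{10}$$
As $L_\ell\le n$, Lemma 1 together with (9) and (10) shows that $\mathrm{ALG}$ is finite.

Next comes the truncation. For $\sigma>0$, let $\phi_\sigma(w)=\int_0^w\min\{\sigma y,M\}\,dy$. Then
$$Mw-\phi_\sigma(w)=\int_0^w(M-\sigma y)_+\,dy\le\frac{M^2}{2\sigma}.$$
Take $\sigma=s_{jr}$ and $w=w_j(x_r)$, multiply by $N_{jr}$, and apply (8). Since $s$ is nonincreasing, we have $\phi_\sigma(1/p_j)\le s_j^0/(2p_j^2)$, and $H_j\phi_\sigma'(w_j)\le\min\{s_{jt}N_j,M\}$ for $t\le r$. Therefore
$$M\,\mathbb E_{\mathcal F}N_{jr}^2\le\frac{M^2}{2s_{jr}}+\frac{s_j^0}{2p_j^2}+\sum_{\ell:\,t(\ell)\le r}\frac{c_{j\ell}}{2V_{j,t(\ell)}}\,\mathbb E_{\mathcal F}\int_0^{\lambda_\ell}\min\{s_{j,t(\ell)}N_j,M\}\,d\lambda .$$
The term for $\ell$ is $\mathcal F_{t(\ell)}$-measurable. Multiply by $d_{jr}$, sum over $j$ and $r$, and take expectations. By (7) and (10),
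$$M\cdot\mathrm{ALG}\le\frac{M^2}2\,\mathbb V(s)+A_0+\frac12\sum_\ell\mathbb E\int_0^{\lambda_\ell}Z_\ell\,d\lambda. \tag{11}$$

While the price of $\ell$ is rising we have $L_\ell>1$, and so $Z_\ell\le\beta L_\ell+(Z_\ell^*-\beta)_+$. Substitute this in (11), and use $A_0\le\beta A_0$, equation (9) and $M=2\beta$:
$$2\beta\,\mathrm{ALG}\le2\beta^2\,\mathbb V(s)+\beta\,\mathrm{ALG}+\frac12\sum_\ell\mathbb E\big[\lambda_\ell\,(Z_\ell^*-\beta)_+\big].$$
By Cauchy–Schwarz and Lemmas 1 and 3,
$$\mathbb E_{\mathcal F}\big[\lambda_\ell\,(Z_\ell^*-\beta)_+\big]\le\frac{4e^2\beta\,Q_\ell}{k\log\beta}\,e^{-kh(\beta)/(4\beta)} .$$
Now sum over $\ell$ using Lemma 1, subtract $\beta\,\mathrm{ALG}$, and divide by $\beta$. Since $2e^2<15$, taking the infimum over $s$ gives
$$\mathrm{ALG}\le\Big(2\beta+\frac{15D}{k\log\beta}\,e^{-kh(\beta)/(4\beta)}\Big)\mathrm{OPT}\qquad\text{for every }\beta>1. \tag{12}$$

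For part (a), take $\beta=1/(1-\delta)$. Then $\log\beta\ge\delta$ and $h(\beta)/\beta=-\log(1-\delta)-\delta\ge\delta^2/2$. Also $k\delta=\sqrt{8k\log(kD)}>11$. The second term in (12) is at most
$$\frac{15D}{k\delta}\,e^{-k\delta^2/8}=\frac{15}{k^2\delta}\le\delta .$$
The first term is at most $2+4\delta$, because $\delta\le1/2$.

For part (c), take $\beta=eD^{4/k}$. Then $h(\beta)/\beta\ge\log\beta-1=4(\log D)/k$. The factor in (12) is at most $2eD^{4/k}+15/k\le8D^{4/k}$.

For part (b), only entering pairs contribute to a constraint. Its initial load $L_\ell(0)$ is therefore a sum of independent variables in $[0,1/k]$ with mean at most $\mu=1-\delta$. The function $z\mapsto\mu h(z/\mu)$ is at least $\delta^2/2$ at $z=1$ and has slope at least $\delta$ for $z\ge1$. By (6), $\Pr_{\mathcal F}(L_\ell(0)\ge1+y)\le e^{-k\delta^2/2-k\delta y}$ for $y\ge0$. Hence
$$\mathbb E_{\mathcal F}\big[L_\ell(0)^2\,1\{L_\ell(0)>1\}\big]\le\Big(1+\frac2{k\delta}+\frac2{(k\delta)^2}\Big)e^{-k\delta^2/2}\le2e^{-k\delta^2/2}.$$
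Loads only decrease, and $\lambda_\ell=0$ unless $L_\ell(0)>1$. By Cauchy–Schwarz and Lemma 1, the last term of (9) is at most
$$e^2De^{-k\delta^2/4}\,\mathbb V(s)\le\frac{e^2}{k^2}\,\mathbb V(s)\le\delta\,\mathbb V(s).$$
By (10), $A_0\le(1+2\delta)\mathbb V(s)$. Adding the two bounds and taking the infimum over $s$ proves (b). $\square$

*Proof of Proposition 3.* Let $\Gamma_\ell=\sum_jc_{j\ell}s_{j,t(\ell)}$, and define
$$s'_{jt}=\frac{s_{jt}}{\max\big(\{1\}\cup\{\Gamma_\ell:\ t(\ell)\le t,\ c_{j\ell}>0\}\big)} .$$
This family is adapted and nonincreasing. Every term of constraint $\ell$ has been divided by at least $\max(1,\Gamma_\ell)$, so $s'$ is a plan.

Fix $j=(i,a)$ and condition on all potential data of individual $i$. This fixes $s_{jt}$, $d_{jt}$ and the at most $D$ constraints in which $j$ appears. For each such constraint, $\Gamma_\ell\le1/k+\Gamma_\ell'$, where $\Gamma'_\ell$ omits individual $i$. Each $\Gamma'_\ell$ is a sum of independent variables in $[0,1/k]$ with mean at most one. Let $\Gamma^*$ be the maximum of $1$ and these $\Gamma'_\ell$. For $\theta>0$,
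$$\mathbb Ee^{\theta k\Gamma^*}\le(D+1)\exp\big(k(e^\theta-1)\big).$$
Jensen's inequality with $\theta=\delta/2$ gives
$$\mathbb E\Gamma^*\le\frac{\log(D+1)}{\theta k}+\frac{e^\theta-1}\theta\le\frac\delta4+1+\frac\delta2 .$$
Since $1/k\le\delta/4$, the denominator of $s'_{jt}$ has conditional mean at most $1+\delta$. Thus $\mathbb V(s')\le(1+\delta)\mathbb V(s)$. $\square$

The statistical lower bounds use the van Trees inequality [Gill and Levit 1995]. Consider a smooth one-parameter model on $[-b,b]$ whose Fisher information is at most $I$. Under the prior density $b^{-1}\cos^2(\pi\theta/2b)$, the inequality states that every estimator of $\theta$ has Bayes mean squared error at least $1/(I+\pi^2/b^2)$.

**Lemma 4.** *Let $g_j\ge0$, with $W=\sum_jg_j>0$ and $g_{\max}=\max_jg_j$. For $|\theta|<1/g_{\max}$, let the $Y_j\in\{-1,1\}$ be independent, with mean $\theta g_j$ for protocol 1 and $-\theta g_j$ for protocol 0. Suppose that the set $O$ of pairs whose outcomes a procedure observes satisfies $\mathbb E_\theta\sum_{j\in O}g_j^2\le W$ for all $\theta$. Then*
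$$n^2\sup_\theta\mathbb E_\theta(\tilde\tau-\tau)^2\ge W\big(1+\pi g_{\max}/\sqrt W\big)^{-2}.$$
*The same holds if the individuals are randomly permuted and the expectations average over the permutation.*

*Proof.* Here $\tau=\theta W/n$. Reveal the procedure's random seed and any permutation to the estimator. Their distribution does not depend on $\theta$. The likelihood is then $\prod_{j\in O}(1\pm\theta g_jY_j)/2$. Its score is a sum of martingale differences, in the order in which outcomes are observed. For $0<\alpha<1$ and $|\theta|\le\alpha/g_{\max}$, the Fisher information is therefore
$$\mathbb E_\theta\sum_{j\in O}\frac{g_j^2}{1-\theta^2g_j^2}\le\frac W{1-\alpha^2}.$$
Put $y=\pi g_{\max}/\sqrt W$. The van Trees inequality bounds the left side of the claim below by
$$W\Big(\frac1{1-\alpha^2}+\frac{y^2}{\alpha^2}\Big)^{-1}.$$
Choosing $\alpha^2=y/(1+y)$ gives $W(1+y)^{-2}$. $\square$

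*Proof of Proposition 4.* Take $g_j=1/s_j^*$, so that $W=\mathrm{OPT}$. An observed pair is held throughout, so the vector $q_j=\Pr_\theta(j\in O)$ satisfies the linear constraints of (4). First-order optimality of $s^*$ gives $\sum_j(q_j-s_j^*)/(s_j^*)^2\le0$. This is the hypothesis of Lemma 4. $\square$

*Proof of Proposition 5.* Fix a rational $\rho\in(0,1)$ and a horizon $T$. Let $n$ be large and such that every $n_t=n\rho^{t-1}$ is an integer. Put
$$q_t=\rho^{t-1}/4,\qquad K_t=n_tq_t,\qquad f_t=n_t-n_{t+1}\ \ (t<T),\qquad f_T=n_T .$$
Everyone enters in period 1. Individual $i$ is in need during periods $1,\dots,\zeta_i$, and exactly $f_t$ individuals have $\zeta_i=t$. The family consists of all such assignments of durations. Protocol 0 never serves, and protocol 1 serves according to need. In period $t$, at most $K_t$ people in need may go unserved. The coefficient of $(i,0)$ in that period is thus $1\{\zeta_i\ge t\}/K_t$, and protocol 1 has zero coefficients. So $D=T$ and $k=K_T$, which grows with $n$.

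We first bound $\mathrm{OPT}$. Set $s_{(i,0)}=(1+\rho)q_{\zeta_i}$ if $\zeta_i<T$, and $s_{(i,0)}=q_T$ otherwise. These values are at most $1/2$, so we may set $s_{(i,1)}=1/2$. We have $f_t(1+\rho)q_t=K_t-K_{t+1}$ for $t<T$, and $f_Tq_T=K_T$. Every cap therefore holds by telescoping, and
$$\mathrm{OPT}\le4n\Big[\frac{(T-1)(1-\rho)}{1+\rho}+1\Big]+2n. \tag{13}$$

Now draw a member of the family uniformly at random. In Lemma 4, take $g_{(i,0)}=1/q_{\zeta_i}$ and $g_{(i,1)}=0$. Then
$$W=\sum_t\frac{f_t}{q_t}=4n\big[(T-1)(1-\rho)+1\big],\qquad g_{\max}=4\rho^{1-T}.$$
In period $t$, an online procedure knows who is still in need, and it may know outcomes of people whose need has ended. Given this information and its random seed, the durations of the $n_t$ people still in need are exchangeable. Each of them has $\zeta_i=t$ with probability $f_t/n_t$. In expectation, at most $K_t$ of them are held on protocol 0. So the expected number of observed pairs $(i,0)$ with $\zeta_i=t$ is at most $K_tf_t/n_t=f_tq_t$. Consequently
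$$\mathbb E_\theta\sum_{j\in O}g_j^2\le\sum_t\frac{f_tq_t}{q_t^2}=W .$$

By Lemma 4, the risk on some member of the family is at least $W(1+\pi g_{\max}/\sqrt W)^{-2}$. This is $(1-o(1))W$ as $n\to\infty$ with $\rho$ and $T$ fixed. The ratio of $W$ to the right side of (13) does not depend on $n$, and it tends to $1+\rho$ as $T\to\infty$. Choose $\rho$ close to 1, then $T$ large, and then $n$ large. $\square$

*Proof of Proposition 6.* Let $n>k$, and let everyone enter in period 1. For each set of $k+1$ individuals, require that at most $k$ of them be held on protocol 0. Then $D=\binom{n-1}k\le(en/k)^k$. The constant plan $s_j=1/2$ is feasible, so $\mathrm{OPT}\le4n$.

A procedure that satisfies these constraints surely observes at most $k$ outcomes under protocol 0. Apply Lemma 4 with $g_{(i,0)}=n/k$ and $g_{(i,1)}=0$, so that $W=n^2/k$. The risk is at least $(n^2/k)(1+\pi/\sqrt k)^{-2}$. Its ratio to $\mathrm{OPT}$ is at least
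$$\frac{D^{1/k}}{4e\,(1+\pi/\sqrt8)^2}\ge\frac{D^{1/k}}{50}.\qquad\square$$

*Proof of Proposition 7.* Let $T=b^2$. A chronic group of $bk$ people enters in period 1 and is in need in every period. In each period, a transient group of $k$ people enters and is in need only in that period. At most $k$ people in need may be held on protocol 0 in any period, and protocol 1 has zero coefficients.

By symmetry and strict convexity, the myopic plan gives everyone present in period 1 the probability $1/(b+1)$ for protocol 0. Suppose the chronic group still has this probability at the start of a later period. The plan then chooses protocol-0 probabilities $x$ for the chronic group and $y$ for the new group to minimize
$$\frac bx+\frac1y+\frac1{1-y}\qquad\text{subject to}\qquad bx+y\le1,\quad x\le\frac1{b+1}.$$
The point $x=y=1/(b+1)$ satisfies the KKT conditions. The multipliers are $\nu=y^{-2}-(1-y)^{-2}\ge0$ for the first constraint and $b(x^{-2}-\nu)\ge0$ for the second. By induction, every transient group receives probability $1/(b+1)$, and so $\mathbb V(s)\ge Tk(b+1)$.

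On the other hand, $x=1/(2b)$ and $y=1/2$ are feasible in every period, with probability $1/2$ for protocol 1. Hence $\mathrm{OPT}\le bk(2b+2)+4Tk\le7Tk$, and the ratio is at least $(b+1)/7$. $\square$
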